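\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\dfc}{def}

\title{\bf Improved Approximation Bounds for\\ Kidney Exchange with Dual Donors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks

\begin{document}

\maketitle

\begin{abstract}
\noindent In dual-donor kidney exchange, a patient brings up to two incompatible donors, and both may donate if the patient receives a kidney. The problem $(k,\ell)$-DDKE asks to serve as many patients as possible with cycles of length at most $k$ and chains of length at most $\ell$. Caragiannis, Gawron, Hansen, and Zhang gave an algorithm for $(2,1)$-DDKE whose approximation ratio tends to $36/67\approx 0.537$. They asked for a better ratio, and whether the ratio $1/2$ can be beaten for $(\infty,1)$-DDKE.

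We answer both questions. Our main result is a deterministic $(19/24-\eps)$-approximation algorithm for $(2,1)$-DDKE that runs in polynomial time for every fixed $\eps>0$; here $19/24\approx 0.792$. It performs local search on several solutions at once and rewards them for disagreeing about which of a patient's two donors is kept for a chain. We also show that, for every fixed integer $\ell\geq 1$, the best constant ratio attainable in polynomial time for $(\infty,\ell)$-DDKE is exactly $2^{-\ell}$, unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

A patient who needs a kidney often has a relative or friend who is willing to donate but is medically incompatible. Kidney exchange lets such patients trade donors~\cite{RSU04}. In the classical model, one donor gives a kidney on behalf of each patient who receives one, so the transplants form disjoint cycles. Serving the maximum number of patients is then a matching problem if the cycles have length two or are unrestricted, and it is NP-hard for every other fixed bound $k\geq 3$ on their length~\cite{RSU05,ABS07}.

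Some patients have two willing donors. If both donate, one of them can close a cycle and the other can start a chain, which reaches patients who belong to no cycle. The value of a cycle then depends on which donors it leaves unused, and on whether other cycles leave donors who compete for the same recipients.

\subsection{Approximating dual-donor kidney exchange}

Caragiannis, Gawron, Hansen, and Zhang~\cite{CGHZ26} formalized this setting as the problem $(k,\ell)$-DDKE, where $k$ bounds the cycle length and $\ell$ the chain length. They proved that, for every $2\leq k\leq\infty$, it is NP-hard to approximate $(k,1)$-DDKE with any constant ratio above $4063/4064$. On the positive side, an optimal solution without chains is a $1/2$-approximation for both $(2,1)$-DDKE and $(\infty,1)$-DDKE. For $(2,1)$-DDKE they raised the ratio to $36/67-\eps$ using set packing. They left two open problems: to improve this ratio, and to decide whether $1/2$ can be improved for $(\infty,1)$-DDKE.

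Our main result, Theorem~\ref{thm:main}, is a deterministic algorithm for $(2,1)$-DDKE with approximation ratio $19/24-\eps$. On instances with $n$ patients it runs in time $n^{O(1/\eps^3)}$. Thus the guarantee rises from about $0.537$ to about $0.792$.

The algorithm uses the fact that a patient in a cycle has only two possible states, according to which donor is left for a chain. Our lower bound on the value of a locally optimal solution grows with the number of patients on whose state it agrees with an optimal solution. We do not know the optimal states. We therefore maintain several solutions and add to the objective a term that pushes their states apart. If the solutions are evenly split on a patient, half of those that place the patient in a cycle have the right state. If they lean towards the wrong state, the added term favors moves towards the optimum. Averaging over the solutions removes the dependence on the unknown states.

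For the second open problem the answer is negative. Theorem~\ref{thm:threshold} shows that, for every fixed integer $\ell\geq 1$, ignoring chains gives a $2^{-\ell}$-approximation for $(\infty,\ell)$-DDKE, and that every larger constant ratio is NP-hard to achieve.

\subsection{Related work and comparison}

Exchanges in which several donors give on behalf of the same patients were considered earlier by Farina, Dickerson, and Sandholm~\cite{FDS17}; see~\cite{CGHZ26} for other related models and for incentive questions. To our knowledge, the bounds of~\cite{CGHZ26} are the only ones that have been stated for the problems studied here.

The problem $(2,1)$-DDKE is a special case of weighted $4$-set packing. For unweighted $k$-set packing, local search achieves ratio $2/k-\eps$ with exchanges of constant size~\cite{HS89} and $3/(k+1)-\eps$ with larger ones~\cite{Cygan13}. The latter algorithm is the subroutine used in~\cite{CGHZ26}. The weighted problem has seen much recent progress, both for large $k$~\cite{TZ26,HM26} and for $k=3$, where Wang, Yu, and Yu~\cite{WYY26} obtain $2/3-\eps$. Our ratio is larger than the $3/5$ of~\cite{Cygan13} for unweighted sets of size four, and also than the $2/3$ of~\cite{WYY26} for weighted sets of size three. We do not use a set packing subroutine.

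One can also view $(2,1)$-DDKE as maximizing a coverage function over the matchings of a graph. For monotone submodular functions, local search gives ratio $1/2-\eps$ over bipartite~\cite{LSV10} and general~\cite{FNSW11} matchings. We take from these works the device of cutting long alternating paths, and the observation that a local optimum benefits from its overlap with the optimum. Combining small exchanges along a tree goes back to Hurkens and Schrijver~\cite{HS89}. Guiding local search by a modified objective is known as non-oblivious local search~\cite{KMSV98,Berman00}. Feige, Mirrokni, and Vondr\'ak~\cite{FMV11} exploit binary choices by considering a local optimum together with its complement, and running several searches that repel each other has been proposed as a heuristic~\cite{TYY16}. Our contribution is a coupled potential for the donor states, together with a worst-case analysis of it.

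Our hardness result rests on the difficulty of finding a path with many distinct colors in an acyclic graph. Cou\"etoux, Nakache, and Vax\`es~\cite{CNV17} proved that this problem has no constant-factor approximation unless $\mathrm{P}=\mathrm{NP}$, and Chekuri et al.~\cite{CRSVZ26} recently transferred hardness from path problems to submodular maximization over perfect matchings. We need a gap version in which all relevant paths have the same length and, in the positive case, one of them repeats no color. We include a short proof of this version, which uses the set systems of Lund and Yannakakis~\cite{LY94} and Feige~\cite{Feige98} inside a recursion in the style of Halperin and Krauthgamer~\cite{HK03}. What we claim as new in this part is the resulting threshold for kidney exchange.

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{CGHZ26}. An instance has a set $P$ of $n$ patients, a set of donors, and a compatibility relation between donors and patients. Every donor is a \emph{proxy donor} of exactly one patient and is incompatible with that patient. Every patient has at most two proxy donors.

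An \emph{allocation} is a set of transplants from donors to compatible patients in which every donor gives at most once, every patient receives at most once, and a donor gives only if their own patient receives. The patients who receive are \emph{served}. Draw an arc from $p$ to $q$ when a proxy donor of $p$ gives to $q$. Every served patient has exactly one incoming arc, and it comes from a served patient. Hence each connected component is a directed cycle with trees growing out of it. The \emph{cycle length} of the allocation is the largest number of patients on one of these cycles. Its \emph{chain length} is the largest distance from a cycle to a patient in the same component. As in~\cite{CGHZ26}, a chain may branch at a patient with two donors.

\begin{definition}[$(k,\ell)$-DDKE]
Given an instance, find an allocation with cycle length at most $k$ and chain length at most $\ell$ that serves as many patients as possible. We write $\OPT$ for this maximum. An algorithm has approximation ratio $\rho\leq 1$ if it always serves at least $\rho\cdot\OPT$ patients.
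\end{definition}

The rest of this section concerns $(2,1)$-DDKE. By adding donors who are compatible with nobody, we may assume that every patient $p$ has exactly two proxy donors, $d_p^+$ and $d_p^-$. A \emph{$2$-cycle} consists of two patients and one proxy donor of each, such that each of these donors is compatible with the other patient. The remaining two proxy donors are its \emph{spare} donors. A \emph{packing} is a set $M$ of $2$-cycles no two of which have a patient in common. We say that $M$ \emph{covers} the patients in its $2$-cycles. Its \emph{sign vector} $\chi_M\in\{-1,0,1\}^P$ is given by
\[
\chi_M(p)=\begin{cases}
+1 & \text{if $M$ covers $p$ and $d_p^+$ is spare,}\\
-1 & \text{if $M$ covers $p$ and $d_p^-$ is spare,}\\
0 & \text{if $M$ does not cover $p$.}
\end{cases}
\]
We write $\ip{\cdot}{\cdot}$ for the standard inner product on $\mathbb{R}^P$.

For an example, take patients $p_1,\dots,p_4$ and $q_1,\dots,q_4$. Let the donors $d^-_{p_i}$ form $2$-cycles on $\{p_1,p_2\}$ and $\{p_3,p_4\}$, and let the donors $d^+_{p_i}$ form $2$-cycles on $\{p_2,p_3\}$ and $\{p_4,p_1\}$. The only other compatibilities are between $d^+_{p_i}$ and $q_i$. The two pairs of $2$-cycles cover the same patients, with opposite signs. The first pair extends to an allocation serving eight patients, while the second serves only four.

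It is convenient to treat transplants in cycles and in chains in the same way.

\begin{definition}[Sources and assignments]
A packing $M$ has one \emph{seat} for each patient it covers. The \emph{sources} of $M$ are its seats and its spare donors, so each $2$-cycle contributes four sources. An \emph{assignment} for $M$ is a matching between its sources and the patients, in which a seat may be matched only to its own patient and a donor only to a compatible patient. An assignment is \emph{full} if it matches every seat. The \emph{value} $f(M)$ is the maximum size of an assignment for $M$.
\end{definition}

Every assignment can be made full without becoming smaller: match each unused seat to its patient, and release the donor previously matched to that patient, if any. A full assignment for $M$ is the same thing as a feasible allocation whose cycles are those of $M$, and its size is the number of patients served. Therefore $\OPT=\max_M f(M)$, and $2|M|\leq f(M)\leq\OPT$ for every packing $M$. Given $M$, an allocation serving $f(M)$ patients is found by one bipartite matching computation.

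\section{Unbounded cycles and their complexity}\label{sec:complexity}

In this section we determine the approximability of $(\infty,\ell)$-DDKE. Section~\ref{sec:algorithm} does not depend on it.

We reduce from \emph{Label Cover}. An instance is a bipartite graph $(U\cup W,E)$ without isolated vertices, two alphabets $\Sigma_U$ and $\Sigma_W$, and a map $\pi_e\colon\Sigma_U\to\Sigma_W$ for each edge $e$. A \emph{labeling} $\lambda$ gives each vertex a label from the alphabet of its side. It satisfies the edge $e=(u,w)$ if $\pi_e(\lambda(u))=\lambda(w)$. The \emph{value} of the instance is the largest fraction of edges satisfied by a labeling.

\begin{theorem}[Arora and Safra~\cite{AS98}, Arora et al.~\cite{ALMSS98}, Raz~\cite{Raz98}]\label{thm:lc}
For every $\delta>0$ there are finite alphabets $\Sigma_U,\Sigma_W$ for which it is NP-hard to distinguish Label Cover instances of value $1$ from those of value at most $\delta$.
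\end{theorem}

Given such an instance, let $\Omega=E\times\{0,1\}^{\Sigma_W}$. For $u\in U$, $a\in\Sigma_U$, $w\in W$, and $b\in\Sigma_W$, define the nonempty sets
\[
S(u,a)=\{(e,x)\in\Omega: u\in e,\ x_{\pi_e(a)}=1\},\qquad
S(w,b)=\{(e,x)\in\Omega: w\in e,\ x_b=0\}.
\]
For every labeling $\lambda$ we have $\sum_v|S(v,\lambda(v))|=|\Omega|$. If $\lambda$ satisfies all edges, these sets partition $\Omega$.

Our gadgets are \emph{networks}: directed acyclic graphs with colored nodes and with designated entry nodes and exit nodes. A \emph{route} is a directed path from an entry to an exit. To join disjoint networks \emph{in parallel}, take their union and keep all entries and exits. To join them \emph{in series}, add arcs from every exit of each network to every entry of the next, and keep the entries of the first and the exits of the last. A route of a parallel composition is a route of one of its parts. A route of a series composition is a concatenation of one route from each part.

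We define networks $H_0,H_1,\dots$, where the colors of $H_t$ belong to $\Omega^t$. The network $H_0$ is a single node, which is both entry and exit and is colored with the empty sequence. We build $H_{t+1}$ in three steps.
\begin{enumerate}
\item For each vertex $v$ and each label $a$ for $v$, take a fresh copy of $H_t$ for every $\omega\in S(v,a)$, prefix all its colors with $\omega$, and join these copies in series.
\item For each vertex $v$, join the networks of its labels in parallel.
\item Join the networks of all vertices in series.
\end{enumerate}
With $s=\max\{|\Sigma_U|,|\Sigma_W|\}$, the network $H_t$ has at most $(s|\Omega|)^t$ nodes. A route of $H_{t+1}$ consists of a labeling $\lambda$ together with a route of $H_t$ for each pair $(v,\omega)$ with $\omega\in S(v,\lambda(v))$.

Let $q_0=0$ and $q_{t+1}=\big((1+q_t)/2\big)^2$. These numbers lie in $[0,1]$ and satisfy $q_{t+1}-q_t=(1-q_t)^2/4$, so $q_t\to 1$.

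\begin{lemma}[Colors on a route]\label{lem:routes}
Every route of $H_t$ has exactly $|\Omega|^t$ nodes. If the Label Cover instance has value $1$, some route has $|\Omega|^t$ distinct colors. If it has value at most $\delta$, every route has at most $(1-q_t+4^t\delta)\,|\Omega|^t$ distinct colors.
\end{lemma}

\begin{proof}
The first two claims follow by induction from the two properties of the sets $S(v,a)$ noted above. For the third, we show by induction on $t$ that any $r\geq 0$ routes of $H_t$ together contain at most a fraction
\begin{equation}\label{eq:routes}
1-q_t^{\,r}+(4^t-1)\,\delta r^2
\end{equation}
of the colors in $\Omega^t$. We use the convention $0^0=1$, under which the case $t=0$ is immediate.

Consider $r$ routes of $H_{t+1}$, with labelings $\lambda_1,\dots,\lambda_r$. For $\omega\in\Omega$, let $X(\omega)\leq 2r$ be the number of pairs $(i,v)$ with $\omega\in S(v,\lambda_i(v))$. The colors with prefix $\omega$ are collected by $X(\omega)$ routes of $H_t$. By induction, the fraction of them that is collected is at most
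\begin{equation}\label{eq:prefix}
1-q_t^{X(\omega)}+4(4^t-1)\,\delta r^2 .
\end{equation}

Call an edge $e=(u,w)$ \emph{consistent} if $\pi_e(\lambda_i(u))=\lambda_j(w)$ for some $i$ and $j$. For fixed $i$ and $j$, the labeling that uses $\lambda_i$ on $U$ and $\lambda_j$ on $W$ satisfies at most a fraction $\delta$ of the edges. So at most a fraction $\delta r^2$ of the edges are consistent.

Now let $e=(u,w)$ be any other edge. For $b\in\Sigma_W$, let $m_b$ be the number of occurrences of $b$ among the $2r$ labels $\pi_e(\lambda_i(u))$ and $\lambda_i(w)$. No label occurs on both sides. Hence, for uniformly random $x\in\{0,1\}^{\Sigma_W}$, we have $X(e,x)=\sum_b m_by_b$, where each $y_b$ is either $x_b$ or $1-x_b$. The $y_b$ are independent uniform bits, and convexity of $z\mapsto z^{m_b}$ gives
\[
\mathbb{E}_x\big[q_t^{X(e,x)}\big]=\prod_b\frac{1+q_t^{m_b}}{2}\geq\prod_b\Big(\frac{1+q_t}{2}\Big)^{m_b}=q_{t+1}^{\,r}.
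\]
We average over $\omega=(e,x)$, using the bound $1$ when $e$ is consistent and~\eqref{eq:prefix} otherwise. The collected fraction of $\Omega^{t+1}$ is at most $\delta r^2+1-q_{t+1}^{\,r}+4(4^t-1)\delta r^2$, which is at most~\eqref{eq:routes} for $t+1$.
\end{proof}

We now turn a network into an instance in which a single long cycle follows a route and the chains collect its colors.

\begin{theorem}\label{thm:threshold}
For every fixed integer $\ell\geq 1$, the problem $(\infty,\ell)$-DDKE has a polynomial-time algorithm with approximation ratio $2^{-\ell}$. For every constant $\eps>0$, achieving ratio $2^{-\ell}+\eps$ is NP-hard.
\end{theorem}

\begin{proof}
For the algorithm we follow the argument given in~\cite{CGHZ26} for $\ell=1$. In a feasible allocation, a patient on a cycle has at most one donor left, and the chains starting at that donor serve at most $1+2+\dots+2^{\ell-1}=2^\ell-1$ patients. So the cycles of an optimal allocation contain at least $2^{-\ell}\cdot\OPT$ patients. Disjoint cycles containing the maximum number of patients can be found in polynomial time~\cite{ABS07}, after merging the donors of each patient.

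For the hardness, fix $t$ with $1-q_t\leq\eps/4$ and $2^{-t}\leq\eps/4$, and apply Theorem~\ref{thm:lc} with $\delta=4^{-t}\eps/4$. Build $H_t$ and put $m=|\Omega|^t\geq 2^t$. The kidney exchange instance has three kinds of patients and only the compatibilities listed here.
\begin{itemize}
\item There is one \emph{hub} patient, with a single donor who is compatible with the patients of all entries of $H_t$.
\item For each color there are $2^\ell-1$ patients, arranged in a complete binary tree with $\ell$ levels. An internal patient has two donors, one compatible with each child. A leaf has no donor.
\item For each node $z$ of $H_t$ there is a patient with two donors. The \emph{route donor} is compatible with the patients of the out-neighbors of $z$, and with the hub if $z$ is an exit. The \emph{color donor} is compatible with the root of the tree for the color of $z$.
\end{itemize}
Since $t$, $\ell$, and the alphabets are fixed, the construction takes polynomial time.

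The network is acyclic and no cycle can enter a tree. Thus every cycle consists of the hub and a route, and a nonempty allocation has exactly one cycle. This cycle has $m+1$ patients and uses the donor of the hub and all route donors along the route. Every other served patient must therefore lie in the tree of a color on the route. Conversely, all patients in those trees can be served with chain length $\ell$. Hence $\OPT=1+m+(2^\ell-1)c$, where $c$ is the largest number of distinct colors on a route.

By Lemma~\ref{lem:routes}, value $1$ gives $c=m$ and $\OPT\geq 2^\ell m$. Value at most $\delta$ gives $c\leq\eps m/2$, and then
\[
\OPT\leq\Big(\frac1m+2^{-\ell}+\frac\eps2\Big)2^\ell m<(2^{-\ell}+\eps)\,2^\ell m .
\]
An algorithm with ratio $2^{-\ell}+\eps$ would distinguish the two cases.
\end{proof}

\section{Algorithmic results}\label{sec:algorithm}

We now present our algorithm for $(2,1)$-DDKE. It has an integer parameter $L\geq 2$ and maintains $L$ packings, which it evaluates by the potential
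\[
\Psi(M_1,\dots,M_L)=\sum_{i=1}^L\big(f(M_i)+|M_i|\big)-\frac1{3L}\sum_{1\leq i<j\leq L}\ip{\chi_{M_i}}{\chi_{M_j}} .
\]
The packings are alternative solutions and need not be disjoint from each other. The algorithm proceeds as follows.
\begin{itemize}
\item Start with $M_1=\dots=M_L=\emptyset$.
\item While $\Psi$ can be increased by replacing some $M_i$ with a packing $M'$ such that $|M'\triangle M_i|\leq 36L^3$, make such a replacement.
\item Choose $i$ with $f(M_i)$ largest, and return an allocation serving $f(M_i)$ patients.
\end{itemize}

\begin{theorem}\label{thm:main}
The algorithm runs in time $n^{O(L^3)}$ and serves at least $(19/24-6/L)\cdot\OPT$ patients. In particular, for every fixed $\eps>0$, the problem $(2,1)$-DDKE has a deterministic polynomial-time algorithm with approximation ratio $19/24-\eps$.
\end{theorem}

Most of the analysis concerns a single packing. The other packings affect it only through a linear function of its sign vector, which leads to the following definition.

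\begin{definition}[Stable packings]
For $\beta\in[-1/3,1/3]^P$, let $\Phi_\beta(M)=f(M)+|M|+\ip{\beta}{\chi_M}$. A packing $M$ is \emph{$\beta$-stable} if $\Phi_\beta(M')\leq\Phi_\beta(M)$ for every packing $M'$ with $|M'\triangle M|\leq 36L^3$.
\end{definition}

Until the proof of Theorem~\ref{thm:main}, fix such a vector $\beta$, a $\beta$-stable packing $M$, and a full assignment $\mu$ for $M$ of size $f(M)$. We compare them with an arbitrary packing $O$ and a full assignment $\nu$ for $O$, which need not have maximum size. We decompose the difference between the two solutions twice, first for the packings and then for the assignments.

Consider the multigraph on $P$ with one edge for each $2$-cycle of $M$ and one for each $2$-cycle of $O$. A $2$-cycle belonging to both gives two parallel edges. We call its connected components with at least one edge \emph{blocks}. Each block alternates between $M$ and $O$, and is either a path (an \emph{open} block) or a cycle. Let $\kappa$ be the number of open blocks and $Z$ the number of patients covered by both packings. A block with $h$ edges contains $h-1$ such patients if it is open, and $h$ otherwise. Therefore
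\begin{equation}\label{eq:open}
\kappa=|M|+|O|-Z .
\end{equation}

We regard the seats of $M$ and the seats of $O$ as different objects, even when they belong to the same patient. A donor who is spare in both packings is \emph{shared}. Every other source of $M$ is \emph{$M$-private}, and every other source of $O$ is \emph{$O$-private}. A source lies in the block of the patient whose seat or proxy donor it is.

Next consider the bipartite multigraph between sources and patients formed by the edges of $\mu$ and $\nu$, in which a shared donor is a single node. Apart from isolated nodes, its components are alternating paths and alternating cycles. A private source has degree at most one, so it can occur in them only as an end of a path. If a path ends in a source, we denote that source by $x$ when its edge belongs to $\mu$ and by $y$ when its edge belongs to $\nu$. A path between two sources has even length, so it has one end $x$ and one end $y$. We distinguish six types of paths.

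\begin{center}
\begin{tabular}{llcl}
\hline
Type & Ends & Number & Counted in\\
\hline
augmenting & $y$ and a patient & $A$ & the block of $y$\\
diminishing & a private $x$ and a patient & $D$ & the block of $x$\\
rescue & a private $x$ and a shared $y$ & $R$ & the block of $x$\\
neutral & a shared $x$ and a private $y$ & $N$ & the block of $y$\\
trivial & the two seats of one patient & $Z$ & \\
link & any other private $x$ and private $y$ & $\Lambda$ & \\
\hline
\end{tabular}
\end{center}

The end $y$ of an augmenting path is private, since otherwise the path would yield an assignment for $M$ larger than $\mu$. There are exactly $Z$ trivial paths because both assignments are full. The paths and cycles not listed in the table contain only shared sources, and each has at least as many edges in $\mu$ as in $\nu$. Counting edges component by component gives
\begin{equation}\label{eq:difference}
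|\nu|-f(M)\leq A-D .
\end{equation}
Let $\gamma$ be the number of shared donors. Among the spare donors of $O$ that $\nu$ leaves unmatched, let $I$ be the number of private ones and $I'$ the number of shared ones. Every private source matched by $\nu$ is the end $y$ of exactly one path, so
\begin{equation}\label{eq:sources}
|\nu|=(\gamma-I')+A+N+Z+\Lambda .
\end{equation}
Different rescue paths end in different shared donors matched by $\nu$, so
\begin{equation}\label{eq:rescue}
R\leq\gamma-I' .
\end{equation}
Finally, let $Y$ be the number of $2$-cycles of $O$ both of whose patients are covered by $M$.

For a set $T$ of blocks, we write $A_T,D_T,R_T,N_T,I_T,Y_T,\kappa_T$ for the corresponding counts restricted to $T$. We also use the following quantities:
\begin{itemize}
\item $\Delta_T$ is the number of $2$-cycles of $O$ in $T$ minus the number of $2$-cycles of $M$ in $T$;
\item $j_T$ is the number of $O$-private donors in $T$;
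\item $B_T$ is the sum of $\beta(p)\big(\chi_O(p)-\chi_M(p)\big)$ over the patients $p$ in $T$;
\item $e(T)$ is the number of links with both ends in $T$, and $\out(T)$ is the number of links with $x$ in $T$ and $y$ outside $T$.
\end{itemize}
There are $j_T-2\Delta_T$ many $M$-private donors in $T$, and $|\chi_O(p)-\chi_M(p)|$ equals the number of private donors of $p$. Hence
\begin{equation}\label{eq:bonus}
|B_T|\leq\tfrac23\,(j_T-\Delta_T).
\end{equation}

\begin{lemma}[Exchanging blocks]\label{lem:exchange}
For a set $T$ of blocks, let $M^T$ be the packing that agrees with $O$ on the blocks in $T$ and with $M$ on all other blocks. Then
\[
\Phi_\beta(M^T)-\Phi_\beta(M)\ \geq\ g(T):=A_T-D_T-\out(T)+\Delta_T+B_T .
\]
\end{lemma}

\begin{proof}
Different blocks have no patient in common, so $M^T$ is a packing. The second and third terms of $\Phi_\beta$ change by $\Delta_T$ and $B_T$. The sources of $M^T$ are the shared donors, the $M$-private sources outside $T$, and the $O$-private sources in $T$. Call these sources available.

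We build an assignment for $M^T$ separately on each alternating path and cycle. On a path with an available end $y$, take the edges of $\nu$. Everywhere else take the edges of $\mu$, leaving out the edge at $x$ if there is an unavailable end $x$. Sources of degree two are shared, so only available sources are used.

Compared with $\mu$, we gain one edge on each augmenting path counted in $T$ and lose one on each diminishing path counted in $T$. On a path between two sources we lose an edge exactly when both ends are unavailable, that is, when $x$ is private and in $T$ while $y$ is private and outside $T$. Such a path is not trivial, so it is one of the $\out(T)$ links. On all other components the number of edges is unchanged. Thus $f(M^T)\geq f(M)+A_T-D_T-\out(T)$.
\end{proof}

We say that $O$ is \emph{short} if every block contains at most $L$ of its $2$-cycles. We assume for now that $O$ is short, and remove this assumption in the proof of Lemma~\ref{lem:stable}. Each block then has at most $2L+1\leq 3L$ edges, so stability and Lemma~\ref{lem:exchange} give
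\begin{equation}\label{eq:local}
g(T)\leq 0\qquad\text{for every set $T$ of at most $12L^2$ blocks.}
\end{equation}
A block consisting of a single $2$-cycle of $O$ would have $g\geq 1-2/3>0$. Hence every block contains a $2$-cycle of $M$, and every $2$-cycle of $O$ has at least one patient covered by $M$. In particular,
\begin{equation}\label{eq:overlap}
Z=|O|+Y .
\end{equation}

A link causes no loss when the blocks of its two ends are exchanged together. We therefore group the blocks using the \emph{link graph}, whose vertices are the blocks and in which each link is an undirected edge between the blocks of its ends. Loops and parallel edges are allowed. A block has at most $12L$ sources, so the maximum degree is at most $12L$.

We partition the blocks into \emph{pieces}. Each connected component of the link graph with fewer than $L$ blocks is a \emph{small} piece. In every other component, take a rooted spanning tree and repeatedly cut off the subtree of a lowest vertex whose subtree has at least $L$ vertices. When fewer than $L$ vertices remain, add them to the last subtree cut off. The resulting \emph{large} pieces are connected, and each has at least $L$ and at most $1+12L(L-1)+(L-1)\leq 12L^2$ blocks. There are at most $|M|$ blocks, and hence at most $|M|/L$ large pieces.

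Define the \emph{deficit} of a piece $T$ by
\[
\dfc(T)=\kappa_T-e(T)+g(T).
\]
We have $\kappa_T\leq|T|$, $e(T)\geq|T|-1$, and $g(T)\leq 0$, so every piece has deficit at most $1$. This suffices for large pieces, because there are few of them. Small pieces need a closer look.

\begin{lemma}[Small pieces]\label{lem:small}
If $O$ is short, every small piece $T$ satisfies
\[
\dfc(T)\leq D_T+N_T+\tfrac13\,(R_T+Y_T+I_T).
\]
\end{lemma}

\begin{proof}
The right-hand side is nonnegative, and $\dfc(T)\leq\kappa_T-e(T)\leq 1$. We may therefore assume that all blocks of $T$ are open, that $e(T)=|T|-1$, and that $D_T=N_T=0$. We are also done whenever $R_T+Y_T+I_T\geq 3$. Since $T$ is a whole component of the link graph, every link with an end in $T$ has both ends in $T$.

The blocks of $T$ have $2|T|$ endpoints in total, and each endpoint is covered by exactly one of the two packings. As $O$ covers $2\Delta_T$ more patients of $T$ than $M$ does, $|T|+\Delta_T$ endpoints are covered by $O$ and $|T|-\Delta_T$ by $M$.

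The seat of an endpoint covered by $M$ is the end $x$ of a rescue path or of one of the $|T|-1$ links. Thus
\begin{equation}\label{eq:Mends}
R_T\geq 1-\Delta_T .
\end{equation}
The $O$-private sources in $T$ that are not on trivial paths are the $|T|+\Delta_T$ seats of endpoints and the $j_T$ private donors. Of these, $I_T$ are unmatched, $|T|-1$ are ends of links, and the others are ends of augmenting paths. Thus
\begin{equation}\label{eq:Oends}
A_T=1+\Delta_T+j_T-I_T .
\end{equation}
We distinguish three cases.

\emph{Case 1: $\Delta_T\geq 0$.} Each endpoint covered by $O$ has a private spare donor, so $j_T\geq|T|+\Delta_T\geq 1$. By \eqref{eq:local}, \eqref{eq:Oends}, and~\eqref{eq:bonus},
\[
0\geq g(T)=A_T+\Delta_T+B_T\geq 1+\tfrac13\,j_T+\tfrac83\,\Delta_T-I_T .
\]
If $\Delta_T\geq 1$, this gives $I_T\geq 3$. If $\Delta_T=0$, it gives $I_T>1$, so $I_T\geq 2$, and \eqref{eq:Mends} gives $R_T\geq 1$. In both cases $R_T+I_T\geq 3$.

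\emph{Case 2: $\Delta_T\leq-2$.} Here $R_T\geq 3$ by~\eqref{eq:Mends}.

\emph{Case 3: $\Delta_T=-1$.} Here $R_T\geq 2$, so we may assume $Y_T=I_T=0$. Then $A_T=j_T$ by~\eqref{eq:Oends}. Two consecutive $2$-cycles of $M$ in a block would be joined by a $2$-cycle counted in $Y_T$. Hence each block of $T$ contains exactly one $2$-cycle of $M$.

Let $T'$ be the set of blocks of $T$ that contain a $2$-cycle of $O$, and suppose that $T'\neq\emptyset$. Then $\Delta_{T'}\geq 0$. All $O$-private sources of $T$ lie in $T'$, so $\out(T')=0$ and $A_{T'}=A_T=j_T=j_{T'}$. Moreover $j_{T'}\geq 1$, because each $2$-cycle of $O$ in $T'$ has a patient not covered by $M$. Now \eqref{eq:bonus} yields
\[
g(T')\geq j_{T'}+\Delta_{T'}-\tfrac23\,(j_{T'}-\Delta_{T'})>0,
\]
contradicting~\eqref{eq:local}.

So $T$ contains no $2$-cycle of $O$. It then contains no link, and is a single block consisting of one $2$-cycle of $M$. For this block $g(T)=-1+B_T\leq-1/3$, and therefore $\dfc(T)=1+g(T)\leq 2/3\leq R_T/3$.
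\end{proof}

We can now bound the value of a stable packing. Let $J$ be the set of patients covered by $O$ whose spare donor in $O$ is unmatched in $\nu$, so that $|J|=I+I'$. Define
\[
Q(O,\nu)=\frac{19}{12}\,|\nu|+\frac13\ip{\chi_M}{\chi_O}+\ip{\beta}{\chi_O-\chi_M}+\frac1{12}\sum_{p\in J}\big(1-2\chi_M(p)\chi_O(p)\big).
\]

\begin{lemma}[Value of a stable packing]\label{lem:stable}
Let $\beta\in[-1/3,1/3]^P$ and let $M$ be $\beta$-stable. For every packing $O$, short or not, and every full assignment $\nu$ for $O$,
\[
2f(M)\geq Q(O,\nu)-\frac{10}{L}\cdot\OPT .
\]
\end{lemma}

\begin{proof}
First let $O$ be short, and write $B=\ip{\beta}{\chi_O-\chi_M}$. Each link is counted in $e(T)+\out(T)$ for exactly one piece $T$. Summing the deficits of all pieces, and then using \eqref{eq:open}, \eqref{eq:sources}, and~\eqref{eq:difference} in this order, we get
\begin{align*}
\sum_T\dfc(T)&=\kappa+A-D-\Lambda+|O|-|M|+B\\
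&=2|O|+A-D-(Z+\Lambda)+B\\
&=2|O|-|\nu|+(\gamma-I')+2A-D+N+B\\
&\geq 2|O|+|\nu|-2f(M)+(\gamma-I')+D+N+B .
\end{align*}
On the other hand, Lemma~\ref{lem:small}, the bound on the number of large pieces, and~\eqref{eq:rescue} give
\[
\sum_T\dfc(T)\leq D+N+\frac{(\gamma-I')+Y+I}{3}+\frac{|M|}{L}.
\]
Together these inequalities show that
\begin{equation}\label{eq:combined}
2f(M)+\frac{|M|}{L}\geq|\nu|+2|O|+\frac{2\gamma-Y}{3}-\frac{I+2I'}{3}+B .
\end{equation}

Of the $Z$ patients covered by both packings, $\gamma$ have equal signs and $Z-\gamma$ have opposite signs. Thus $\ip{\chi_M}{\chi_O}=2\gamma-Z$, and \eqref{eq:overlap} gives $2\gamma-Y=|O|+\ip{\chi_M}{\chi_O}$. Counting the sources of $O$ gives $4|O|=|\nu|+I+I'$. With these two identities, the right-hand side of~\eqref{eq:combined} becomes
\[
\frac{19}{12}\,|\nu|+\frac13\ip{\chi_M}{\chi_O}+B+\frac{3I-I'}{12}.
\]
The term $1-2\chi_M(p)\chi_O(p)$ equals $-1$ for the $I'$ patients of $J$ whose spare donor is shared, and it is at most $3$ for the other $I$ patients of $J$. Since $2|M|\leq\OPT$, we conclude that
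\begin{equation}\label{eq:short}
2f(M)\geq Q(O,\nu)-\frac{\OPT}{2L}\qquad\text{whenever $O$ is short.}
\end{equation}

Now let $O$ be arbitrary. In each block that contains $h>L$ of its $2$-cycles, number these $1,\dots,h$ in their order along the block, and delete those whose number is congruent to $1$ modulo $L$. This deletes $\lceil h/L\rceil\leq 2h/L$ of them, and so at most $2|O|/L\leq\OPT/L$ in total. The remaining packing $O'$ is short, and the restriction $\nu'$ of $\nu$ to its sources is a full assignment.

Deleting one $2$-cycle removes at most four edges from $\nu$, sets two entries of $\chi_O$ to zero, and removes at most two patients from $J$ while adding none. It therefore lowers $Q$ by at most $\frac{19}{3}+\frac23+\frac23+\frac12<9$. Hence $Q(O',\nu')\geq Q(O,\nu)-9\cdot\OPT/L$, and applying~\eqref{eq:short} to $(O',\nu')$ proves the lemma.
\end{proof}

It remains to average this bound over the packings held by the algorithm.

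\begin{proof}[Proof of Theorem~\ref{thm:main}]
The potential $\Psi$ starts at $0$, is always an integer multiple of $1/(3L)$, and never exceeds $\frac32Ln+\frac16Ln\leq 2Ln$. So there are at most $6L^2n$ replacements. An instance has at most $2n^2$ different $2$-cycles. Each replacement can thus be found, or shown not to exist, by trying $n^{O(L^3)}$ candidates and solving a bipartite matching problem for each. This proves the bound on the running time.

Let $M_1,\dots,M_L$ be the final packings. Put $\chi_i=\chi_{M_i}$ and $\bar\chi=\frac1L\sum_i\chi_i$, and define
\[
\beta_i=-\frac1{3L}\sum_{j\neq i}\chi_j=-\frac13\,\bar\chi+\frac1{3L}\,\chi_i\ \in\ [-1/3,1/3]^P .
\]
With the other packings fixed, $\Psi$ equals $\Phi_{\beta_i}(M_i)$ plus a constant. Since the algorithm has stopped, $M_i$ is $\beta_i$-stable.

Fix a packing $O$ and a full assignment $\nu$ for it with $|\nu|=\OPT$. The set $J$ depends only on $O$ and $\nu$. The vector $\chi_i$ has at most $\OPT$ nonzero entries, so $\ip{\chi_i}{\chi_O-\chi_i}\geq-2\cdot\OPT$, and
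\[
\ip{\beta_i}{\chi_O-\chi_i}\geq-\frac13\ip{\bar\chi}{\chi_O}+\frac13\ip{\bar\chi}{\chi_i}-\frac{\OPT}{L}.
\]
Lemma~\ref{lem:stable} now gives, for every $i$,
\[
2f(M_i)\geq\Big(\frac{19}{12}-\frac{11}{L}\Big)\OPT+\frac13\ip{\chi_i-\bar\chi}{\chi_O}+\frac13\ip{\bar\chi}{\chi_i}+\frac1{12}\sum_{p\in J}\big(1-2\chi_i(p)\chi_O(p)\big).
\]
When we average over $i$, the terms $\ip{\chi_i-\bar\chi}{\chi_O}$ cancel, and we obtain
\[
\frac2L\sum_{i=1}^Lf(M_i)\geq\Big(\frac{19}{12}-\frac{11}{L}\Big)\OPT+\frac13\sum_{p\in P}\bar\chi(p)^2+\frac1{12}\sum_{p\in J}\big(1-2\bar\chi(p)\chi_O(p)\big).
\]
Every patient makes a nonnegative total contribution to the last two sums. This is clear for $p\notin J$. For $p\in J$ we have $\chi_O(p)=\pm1$, so with $z=\bar\chi(p)\chi_O(p)$ the contribution is
\[
\frac{4z^2-2z+1}{12}=\frac{3z^2+(z-1)^2}{12}\geq 0 .
\]
It follows that $\max_if(M_i)\geq(19/24-6/L)\cdot\OPT$. For the last statement of the theorem, take $L=\max\{2,\lceil 6/\eps\rceil\}$.
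\end{proof}

\section{Conclusion and open problems}

We have raised the approximation ratio for $(2,1)$-DDKE from $36/67-\eps$ to $19/24-\eps$. We have also shown that, for unbounded cycles and any fixed chain length, ignoring chains gives the best constant worst-case ratio unless $\mathrm{P}=\mathrm{NP}$.

The approximability of $(2,1)$-DDKE remains open between $19/24$ and the bound $4063/4064$ of~\cite{CGHZ26}, and we do not know whether our analysis of the algorithm is tight. The exchanges needed for our guarantee are far too large for practical use, so a faster algorithm with a comparable ratio would be valuable. Finally, our algorithm relies on $2$-cycles forming a matching, while our hardness proof relies on a cycle of polynomial length. Neither determines the approximability of $(k,1)$-DDKE for fixed $k\geq 3$.

\end{document}
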